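\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,breaklinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title[Exact Partitions with Random Recourse]{Exact Partitions for Stochastic Linear Programs with Random Recourse and Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partition-based methods replace the data of a stochastic linear program by their conditional means on finitely many cells. Their theory rests on fixed recourse. We show that continuity of the distribution can take the place of this assumption. Consider a two-stage problem with a random recourse matrix, a bounded first-stage set and relatively complete recourse, whose costs and right-hand sides have a density conditional on the matrices. Under moment conditions and a mild condition on the law of the matrices, every first-stage point admits a finite partition whose aggregated objective is exact at that point and a lower bound at all other feasible points. On each cell, the conditional means of the optimal primal and dual solutions solve the aggregated subproblem. If the first-stage set is convex, one such partition yields the optimal value. When only exactness is required, we prove that local convexity is the sole obstruction for rational integrands. The same argument gives exact finite scenario trees for bounded, strictly feasible multistage problems with stagewise independent continuous data. These are existence results: the number of cells cannot be bounded in terms of the dimensions alone.
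\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the two-stage stochastic program (TSSP)
\begin{equation}\label{TSSP}
\min\left\{ f(x):=c^\top x+\E[\cQ(x,\xi)] \mid x\in\cX\right\}
\end{equation}
over a non-empty closed set $\cX\subseteq\R^n$, with second-stage subproblem
\begin{equation}\label{sub}
\cQ(x,\xi):=\min\left\{q^\top y \mid Wy=h-Tx,\ y\ge 0\right\}.
\end{equation}
Here $W\in\R^{m\times p}$, and $\xi=(q,W,T,h)$ is defined on a probability space $(\Omega,\mathcal A,\PP)$. All four components may be random, and they may depend on each other.

By a \emph{partition} we always mean a finite partition of $\Omega$ into events of positive probability, called cells. For a cell $P$ and an integrable random vector $G$ we write $G^P=\E[G\mid P]$. A partition $\cP$ defines the \emph{aggregated problem}
\begin{equation}\label{AGG}
\min\Big\{ f_\cP(x):=c^\top x+\sum_{P\in\cP}\PP(P)\,\cQ(x,\xi^P) \;\Big|\; x\in\cX\Big\},
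\end{equation}
which has one scenario per cell. We call $\cP$ \emph{adapted} to $\bar x\in\cX$ if $f_\cP\le f$ on $\cX$ and $f_\cP(\bar x)=f(\bar x)$. We call it \emph{sufficient} for an optimal solution $x^*$ of \eqref{TSSP} if $x^*$ also solves \eqref{AGG} and the two optimal values agree.

Ramirez-Pico \& Moreno~\cite{RM} showed that adapted partitions exist for continuous distributions when $W$ and $q$ are deterministic, and built the generalized adaptive partition-based method (GAPM) on this fact. In that case $\cQ(x,\cdot)$ is convex, which gives the lower bound, and it has finitely many linear pieces, which gives exactness. Both properties fail with random recourse, and a simple example seems to close the subject. If $w$ is uniform on $[1,2]$, then $\min\{y\mid wy=1,\ y\ge0\}=1/w$ is strictly convex in $w$, so no partition reproduces its expectation.

We prove that this obstruction disappears when enough of the data are continuously distributed. There are three main results.
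\begin{enumerate}
\item Suppose that $(q,h)$ has a density conditional on $(W,T)$, as happens after adding independent continuous noise of any size. Suppose also that $\cX$ is bounded, that recourse is relatively complete, and that moment conditions and a mild condition on the law of $(W,T)$ hold. Then every point of $\cX$ has an adapted partition, and both the bound and the equality hold cell by cell (Theorem~\ref{thm:main}). If $\cX$ is convex, the partition obtained at an optimal solution is sufficient (Corollary~\ref{cor:suff}).
\item We characterize the rational integrands whose expectation is reproduced by a partition under every density with the required moments (Theorem~\ref{thm:char}). This gives sufficient partitions, without the lower bound, when a single block of data varies freely, and it allows bounded mixed-integer first stages (Corollary~\ref{cor:block}). That block can be $W$ itself, provided that $m\ge2$.
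\item Bounded, strictly feasible multistage problems with independent stages have exact finite scenario trees of conditional means, provided that the costs, right-hand sides and non-zero technology coefficients have a density conditional on the recourse matrix (Theorem~\ref{thm:multi}).
\end{enumerate}

Our starting point is a feature particular to~\cite{RM}. Its exactness condition does not ask for a constant dual solution on a cell, but only for the vanishing of two conditional covariances. With random recourse the dual solution takes a continuum of values, so constancy is out of reach. We show that finitely many cells can still remove the covariances, and that the cells can be shaped so that Jensen's inequality holds without convexity. We make no claim of computational efficiency.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} contains the main results and their proofs, and Section~\ref{sec:alg} draws consequences for the GAPM. Section~\ref{sec:ex} gives an explicit partition and examples that mark the limits of the results. Section~\ref{sec:con} concludes.

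\section{Literature Review}\label{sec:lit}

Conditional means on a partition have long been used to bound recourse functions from below; see Birge \& Wets~\cite{BW}. When $W$ is fixed and both costs and right-hand sides are random, the recourse function is a saddle function, for which Frauendorfer~\cite{Fr} developed barycentric bounds. The general guarantee for such schemes is convergence as the cells shrink.

Exact aggregation guided by dual solutions was introduced by Espinoza \& Moreno~\cite{EM} for conditional value-at-risk, and by Song \& Luedtke~\cite{SL} for TSSPs with finite support. It was extended to continuous distributions in~\cite{RM}, combined with Benders decomposition in~\cite{RLM}, and applied to multistage problems in~\cite{SS}. All of these papers assume fixed recourse.

The results closest to ours are those of Forcier \& Lecl\`ere~\cite{FL}, from whom we take the term \emph{adapted}. They characterize adapted partitions for fixed recourse through the normal fan of the dual polyhedron, and they prove convergence of the GAPM. Forcier, Gaubert \& Lecl\`ere~\cite{FGL} obtain exact scenario trees, valid for all first-stage decisions at once, when the costs have an arbitrary law and the constraints have finite support. The example $1/w$ above is discussed by Forcier~\cite{Fo}. To our knowledge, all previous general existence results require $W$ to take finitely many values. They also require that $q$ and $(T,h)$ be independent given $W$, or that one of the two have finite support.

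Our proofs borrow several ideas from other areas. We pass from fractional to ordinary partitions by the theorem of Dvoretzky, Wald \& Wolfowitz~\cite{DWW}. Li \& El Gamal~\cite{LE} use countable decompositions to make continuous variables conditionally independent. We ask only for zero correlation and obtain a finite decomposition, by setting aside a few pieces that later take up a small remainder. This follows the absorption method of combinatorics~\cite{RRS}. The convexity argument in Lemma~\ref{lem:cancel} is in the spirit of Bayesian persuasion~\cite{KG}. Finally, finitely many expectations can always be matched by freely chosen scenarios and weights~\cite{BT}. The difficulty here is that the scenarios and weights must be the means and probabilities of the cells of a partition.

\section{Partitions for Problems with Random Recourse}\label{sec:main}

We say that $U$ has a density conditional on $Z$ if the law of $(U,Z)$ is absolutely continuous with respect to the product of Lebesgue measure and the law of $Z$. Our first result uses the following assumptions.
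\begin{itemize}
\item[(A1)] The vector $(q,h)$ has a density conditional on $(W,T)$.
\item[(A2)] There is a partition such that, conditional on each cell, every affine function of $(W,T)$ vanishes with probability $0$ or $1$.
\item[(A3)] The set $\cX$ is bounded, and $\cQ(x,\xi)$ is integrable for every $x\in\cX$.
\end{itemize}
Assumption (A1) concerns all costs of the standard form \eqref{sub}, including those of slack columns. Assumption (A2) holds if $(W,T)$ has finite support, or if it is a polynomial function of a random vector with a density. In particular, the matrices may be sparse and may have deterministic entries.

Fix $\bar x\in\cX$. By (A1) and (A3), almost surely $W$ has rank $m$ and every basis of the subproblem at $\bar x$ is primal and dual non-degenerate. Hence the optimal basis, the optimal solution $y$ and the optimal dual solution $\lambda$ are unique. Our last assumption is on their moments, with $|\cdot|$ denoting the Euclidean norm.
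\begin{itemize}
\item[(A4)] Both $|q|$ and $(1+|y|)(1+|\lambda|)(1+|W|+|T|)$ are integrable.
\end{itemize}
Let $r=q-W^\top\lambda$ be the reduced costs, and let $\Omega_B$ be the event that the basis $B$ is optimal. Writing $N$ for the non-basic indices, on $\Omega_B$ we have
\begin{equation}\label{kkt}
h=Wy+T\bar x,\qquad q=W^\top\lambda+r,\qquad y_B,r_N>0,\qquad y_N=0,\quad r_B=0.
\end{equation}
In particular, $h$ and $r$ are integrable.

\subsection{Conditions on a single cell}

We call a cell $P$ \emph{uncorrelated} if
\[
\E\big[g(y,\lambda,(W,T))\mid P\big]=g\big(y^P,\lambda^P,(W^P,T^P)\big)
\]
for every function $g$ that is affine in each of its three arguments. The next lemma is the counterpart of the exactness condition of~\cite{RM}.

\begin{lemma}\label{lem:kkt}
Let $P\subseteq\Omega_B$ be uncorrelated. Then \eqref{kkt} holds for the conditional means on $P$, so that $y^P$ and $\lambda^P$ are primal and dual optimal for $\cQ(\bar x,\xi^P)$. Moreover, for all $x$,
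\[
(\lambda^P)^\top(h^P-T^Px)=\E\big[\lambda^\top(h-Tx)\mid P\big].
\]
\end{lemma}

\begin{proof}
Take conditional expectations in \eqref{kkt}. The products $Wy$ and $W^\top\lambda$ factor, and the sign conditions are preserved. This gives primal feasibility, dual feasibility and complementary slackness. For the last claim, write $\lambda^\top(h-Tx)=\lambda^\top Wy-\lambda^\top T(x-\bar x)$ and factor again.
\end{proof}

We turn to the lower bound. Let $\theta=(y_B,r_N,W,T)$, and define
\[
R(x,\theta):=\min\left\{r_N^\top v \;\middle|\; W_B^{-1}\big(W_Nv+T(x-\bar x)\big)\le y_B,\ v\ge0\right\}\ \ge 0 .
\]
Whenever \eqref{kkt} holds and $W_B$ is invertible, eliminating the basic variables gives
\begin{equation}\label{split}
\cQ(x,\xi)=\lambda^\top(h-Tx)+R(x,\theta).
\end{equation}
The function $R$ is not convex in $\theta$. However, it satisfies a midpoint inequality with room to spare along one direction, in which the reduced costs grow while the basic variables shrink.

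\begin{lemma}\label{lem:mid}
Let $\theta_0=(y_0,r_0,W_0,T_0)$ with $y_0,r_0>0$ and $(W_0)_B$ invertible. Let $\tau\in(0,1)$ and
\[
\theta_\pm=\big((1\mp\tau)y_0,\ (1\pm\tau)r_0,\ W_0,\ T_0\big).
\]
Suppose that $R(x,\theta_+)<\infty$ for all $x\in\cX$. Then, for every sufficiently small $\delta>0$,
\[
R(x,\theta)\le\left(\tfrac12-\delta\right)\big(R(x,\theta')+R(x,\theta'')\big)
\]
for all $x\in\cX$ and all $\theta,\theta',\theta''$ within distance $\delta$ of $\theta_0,\theta_+,\theta_-$, respectively.
\end{lemma}

\begin{proof}
We take $\delta\le1/4$ so small that the three balls are disjoint, and that $W_B$ is invertible and $y_B,r_N>0$ on them. All constants below are independent of $x$, $\delta$, $\theta$, $\theta'$ and $\theta''$.

For each $x\in\cX$, the feasible set of $R(x,\theta_+)$ has a vertex. These vertices are uniformly bounded because $\cX$ is bounded. Each of them is feasible for $R(x,\theta_0)$ with slack at least $\tau y_0$, and hence is feasible for $R(x,\theta)$ when $\delta$ is small. Thus $R(x,\theta)\le M$ for a constant $M$, and we may assume that $R(x,\theta')+R(x,\theta'')\le4M$.

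Let $v'$ and $v''$ be optimal for $\theta'$ and $\theta''$. They are bounded by a constant, since $r_0>0$. Put
\[
v=(1-\sqrt\delta)\left(\frac{1+\tau}{2}\,v'+\frac{1-\tau}{2}\,v''\right).
\]
With the data of $\theta$, we obtain
\begin{align*}
W_B^{-1}\big(W_Nv+T(x-\bar x)\big)
&\le\frac{1+\tau}{2}(1-\tau)y_0+\frac{1-\tau}{2}(1+\tau)y_0+O(\sqrt\delta)\\
&=(1-\tau^2)y_0+O(\sqrt\delta).
\end{align*}
So $v$ is feasible for $R(x,\theta)$ when $\delta$ is small. Componentwise, $(1+\tau)r_N\le(1+O(\delta))r_N'$ and $(1-\tau)r_N\le(1+O(\delta))r_N''$. Therefore
\[
r_N^\top v\le\tfrac12(1-\sqrt\delta)(1+O(\delta))\big(R(x,\theta')+R(x,\theta'')\big),
\]
and the factor in front is at most $\frac12-\delta$ for small $\delta$.
\end{proof}

It is convenient to work with fractional cells. A \emph{weight} is a random variable $\phi$ with values in $[0,1]$. If $\phi$ is non-zero, meaning $\E[\phi]>0$, we write $G^\phi=\E[\phi G]/\E[\phi]$. We identify a cell with its indicator.

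A non-zero weight $\phi$ supported on $\Omega_B$ is \emph{balanced} if, for some $\theta_0,\tau,\delta$ as in Lemma~\ref{lem:mid}, the events $A_\pm=\Omega_B\cap\{|\theta-\theta_\pm|<\delta\}$ satisfy
\begin{equation}\label{bal}
|\theta^\phi-\theta_0|<\delta,\qquad (\mathbf 1_{A_+})^\phi>\tfrac12-\delta,\qquad(\mathbf 1_{A_-})^\phi>\tfrac12-\delta .
\end{equation}

\begin{proposition}\label{prop:cell}
If $P\subseteq\Omega_B$ is uncorrelated and balanced, then
\begin{equation}\label{sandwich}
\E\big[\lambda^\top(h-Tx)\mid P\big]\ \le\ \cQ(x,\xi^P)\ \le\ \E\big[\cQ(x,\xi)\mid P\big]\qquad\text{for all }x\in\cX,
\end{equation}
with equality throughout at $x=\bar x$.
\end{proposition}

\begin{proof}
The matrix $W^P_B$ is invertible by \eqref{bal}. By Lemma~\ref{lem:kkt}, identity \eqref{split} applies to $\xi^P$, and \eqref{sandwich} reduces to $0\le R(x,\theta^P)\le\E[R(x,\theta)\mid P]$. Since $R\ge0$ and the events $A_\pm$ are disjoint, Lemma~\ref{lem:mid} gives
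\[
\E[R(x,\theta)\mid P]\ge\left(\tfrac12-\delta\right)\Big(\inf_{A_+}R(x,\theta)+\inf_{A_-}R(x,\theta)\Big)\ge R(x,\theta^P).
\]
At $x=\bar x$, the outer terms of \eqref{sandwich} agree by strong duality.
\end{proof}

\subsection{Removing correlations with finitely many cells}\label{sec:decor}

We will use the following form of Lyapunov's convexity theorem. Its hypothesis on $\PP$ holds whenever $\Omega$ carries a random variable with a density.

\begin{lemma}[Dvoretzky, Wald \& Wolfowitz~\cite{DWW}]\label{lem:dww}
Let $\PP$ be atomless, let $G$ be an integrable random vector, and let $\phi_1,\dots,\phi_J$ be weights with sum $1$. Then there are disjoint events $P_1,\dots,P_J$ covering $\Omega$ with $\PP(P_j)=\E[\phi_j]$ and $\E[\mathbf 1_{P_j}G]=\E[\phi_jG]$ for all $j$.
\end{lemma}

In this subsection, $U=(U_1,U_2,U_3)$ and $Z$ are random vectors, where the block $U_3$ may be absent. We assume that
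\begin{itemize}
\item[(B1)] $U$ has a density conditional on $Z$;
\item[(B2)] every affine function of $Z$ vanishes with probability $0$ or $1$;
\item[(B3)] $(1+|U_1|)(1+|U_2|)(1+|Z|)$ is integrable.
\end{itemize}
Let $\pi$ be the law of $Z$. Let $\cG$ be the finite-dimensional space of functions $g(u_1,u_2,z)$ that are affine in each argument, with $z$ ranging over the affine hull of the support of $\pi$. Inside expectations, $g$ stands for $g(U_1,U_2,Z)$.

For a point $b=(b_1,b_2)$, let $\cG_b=\{g\in\cG\mid g(b,\cdot)=0\}$. A non-zero weight $\phi$ is \emph{centered at $b$} if $\E[\phi g]=0$ for all $g\in\cG_b$. Applying this to $g-g(b,\cdot)$ gives $g^\phi=g(b,Z^\phi)$ for all $g\in\cG$. In particular $b=(U_1^\phi,U_2^\phi)$, and
\begin{equation}\label{factor}
g^\phi=g(U_1^\phi,U_2^\phi,Z^\phi)\qquad\text{for all }g\in\cG.
\end{equation}
The advantage of prescribing $b$ is that being centered at $b$ is a linear condition on $\phi$.

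A \emph{seed} is a family of weights $\phi_b$, indexed by a non-empty open set, such that each $\phi_b$ is centered at $b$ and all of them dominate one non-zero weight $\omega$. The seed lies \emph{below} $\psi$ if $\phi_b\le\psi$ for all $b$. Given $\tau\in(0,1)$, we write
\[
u^\pm=\big((1\mp\tau)u_1,\ u_2,\ (1\pm\tau)u_3\big).
\]

\begin{lemma}\label{lem:seed}
Let $\psi$ be a non-zero weight, and let $S$ be a Borel set containing $(U,Z)$ almost surely. There are $\tau\in(0,1)$ and $(\hat u,\hat z)$ with $(\hat u^\pm,\hat z)\in S$ and the following property. For every $\delta>0$ there is a seed below $\psi$ in which every member is a sum of two weights with equal expectation, supported where $(U,Z)$ is at distance less than $\delta$ from $(\hat u^+,\hat z)$ and from $(\hat u^-,\hat z)$, respectively.
\end{lemma}

\begin{proof}
By (B1), the image of the measure $\psi\,d\PP$ under $(U,Z)$ has a density $\rho$ with respect to $du\,d\pi$. Choose $\eta>0$ and a bounded Borel set $C\subseteq S\cap\{\rho\ge\eta\}$ of positive measure, and denote its sections by $C_z$. For almost every $(u,z)\in C$, the point $u$ is a Lebesgue density point of $C_z$.

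As $\tau\to0$, the functions $\mathbf 1_C(u^\pm,z)$ converge to $\mathbf 1_C(u,z)$ in $L^1$. So we can fix $\tau$ such that $\{(u,z)\mid(u^+,z),(u^-,z)\in C\}$ has positive measure. By Fubini's theorem there is $\hat u$ for which
\[
\mathcal Z_0=\{z\mid \hat u^+\text{ and }\hat u^-\text{ belong to $C_z$ and are density points of it}\}
\]
has $\pi(\mathcal Z_0)>0$. Choose $\hat z\in\mathcal Z_0$ such that each of its neighborhoods meets $\mathcal Z_0$ in positive measure.

Let $\delta>0$, and let $\gamma>0$ be a small constant to be fixed below. There are cubes $I_\pm$ of equal side, centered at $\hat u^\pm$, and a set $\mathcal Z_1\subseteq\mathcal Z_0$ with $\pi(\mathcal Z_1)>0$, with two properties. First, $I_\pm\times\mathcal Z_1$ lies in the open $\delta$-ball around $(\hat u^\pm,\hat z)$. Second, for each $z\in\mathcal Z_1$, the section $C_z$ fills at least a fraction $1-\gamma$ of both cubes.

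Let $\mathcal M$ be the space of functions of $u$ that are affine in $u_1$, affine in $u_2$ and independent of $u_3$. For $z\in\mathcal Z_1$ and $d=(d_1,d_2,0)$, consider the linear system
\begin{equation}\label{kernel}
\frac1{\operatorname{vol}I_\pm}\int_{C_z\cap I_\pm}k_\pm(u)\,g(u)\,du=g(\hat u^\pm+d)\qquad\text{for all }g\in\mathcal M
\end{equation}
in the unknown $k_\pm\in\mathcal M$. If $C_z$ fills the cube and $d=0$, the system is non-singular and its solution is $k_\pm=1$, because the mean of $g\in\mathcal M$ over a cube is its value at the center. Mapping $I_\pm$ onto the unit cube preserves $\mathcal M$. By continuity, there is $\gamma$ depending only on the dimensions such that \eqref{kernel} has a unique solution, with $\frac12\le k_\pm\le2$ on $I_\pm$, whenever $|d|$ is less than $\gamma$ times the side. This solution $k_\pm(u;z,d)$ is measurable in $z$.

For $b=(\hat u_1+d_1,\hat u_2+d_2)$, define
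\[
\phi_b=\psi\cdot\frac{\eta}{4\rho(U,Z)}\sum_{\pm}\mathbf 1\big\{(U,Z)\in C\cap(I_\pm\times\mathcal Z_1)\big\}\,k_\pm(U;Z,d),
\]
with the value $0$ when $(U,Z)\notin C$. Then $\phi_b\le\psi$. Replacing $k_\pm$ by $\frac12$ gives a common non-zero lower bound $\omega$. The two summands have equal expectation, by \eqref{kernel} with $g=1$. Finally, for $g\in\cG$, the number $\E[\phi_bg]$ is a constant multiple of
\[
\int_{\mathcal Z_1}\big[g(b_1-\tau\hat u_1,b_2,z)+g(b_1+\tau\hat u_1,b_2,z)\big]\,d\pi(z)=2\int_{\mathcal Z_1}g(b,z)\,d\pi(z).
\]
This vanishes for $g\in\cG_b$, so $\phi_b$ is centered at $b$.
\end{proof}

A family $\cF$ of non-zero weights is \emph{open} if for each $\phi\in\cF$ there are an integrable vector $G$ and $\epsilon>0$ such that $\cF$ contains every non-zero weight $\phi'$ with $|G^{\phi'}-G^\phi|<\epsilon$. Membership in such a family is unaffected by rescaling a weight.

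\begin{proposition}\label{prop:decor}
Assume {\rm(B1)--(B3)}. Let $\cF$ be an open family that contains a seed below every non-zero weight. Then there is a partition whose cells belong to $\cF$ and satisfy \eqref{factor}. In particular, a partition whose cells satisfy \eqref{factor} always exists.
\end{proposition}

\begin{proof}
We first set aside some weights that can absorb any small remainder. Take a seed in $\cF$, and let $b^1,\dots,b^K$ be the vertices of an axis-parallel box inside its index set. Dividing by $K$, we obtain weights $\phi_i\in\cF$ centered at $b^i$, with $\sum_i\phi_i\le1$ and a common non-zero lower bound $\omega$.

Consider the tuples $(\alpha_1,\dots,\alpha_K)$ of bounded random variables with $\sum_i\alpha_i=0$. Let $\Lambda$ be the linear map that sends such a tuple to the $K$ linear functionals
\[
\cG_{b^i}\ni g\longmapsto\E[\omega\alpha_ig],\qquad i=1,\dots,K.
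\]
We claim that $\Lambda$ is onto. Otherwise there are $g_i\in\cG_{b^i}$, not all zero, with $\sum_i\E[\omega\alpha_ig_i]=0$ for every tuple. Taking $\alpha_i=-\alpha_j=\operatorname{sign}(g_i-g_j)$ and the other entries zero shows that $g_i=g_j$ almost surely on $\{\omega>0\}$.

Now, an element of $\cG$ that vanishes with positive probability is zero. Indeed, by (B1), for a set of $z$ of positive measure it is a polynomial in $u$ that vanishes on a set of positive volume. Its coefficients, which are affine in $z$, therefore vanish with positive probability, and by (B2) they vanish identically. So all the $g_i$ equal one function, which vanishes at every vertex of the box. This function is affine in each coordinate of $u$, hence it is zero. This contradiction proves the claim.

Next we exhaust the rest of the space. Put $\psi_0=1-\sum_i\phi_i$. Given $\psi_{k-1}\neq0$, choose a centered weight $\chi_k\in\cF$ with $\chi_k\le\psi_{k-1}$ whose expectation is at least half of the supremum over all such weights. Put $\psi_k=\psi_{k-1}-\chi_k$. Either this process stops with $\psi_k=0$, or $\psi_k$ decreases to a limit. That limit is zero almost surely. If it were not, some centered $\chi\in\cF$ would lie below every $\psi_k$, and $\E[\chi_k]\ge\E[\chi]/2$ would contradict $\sum_k\E[\chi_k]\le1$.

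If the process does not stop, we absorb the remainder $\psi_k$ for a large $k$. By (B3) and dominated convergence, the functional $g\mapsto\E[\psi_kg]$ on $\cG_{b^1}$ tends to zero. Using a linear right inverse of $\Lambda$, we find tuples $\alpha^{(k)}$, tending uniformly to zero, such that
\[
\phi_1'=\phi_1+\psi_k+\omega\alpha_1^{(k)},\qquad \phi_i'=\phi_i+\omega\alpha_i^{(k)}\quad(i\ge2)
\]
satisfy $\E[\phi_i'g]=0$ for all $g\in\cG_{b^i}$. For large $k$ these functions are non-negative, since $\phi_i\ge\omega$, and they belong to $\cF$, since $\cF$ is open. Together with $\chi_1,\dots,\chi_k$ they add up to $1$.

In either case, $1$ is a finite sum of centered weights in $\cF$. Apply Lemma~\ref{lem:dww}, with $G$ consisting of a basis of $\cG$ and of the vectors that the definition of openness attaches to these weights. The resulting cells satisfy \eqref{factor} and belong to $\cF$. For the last statement, let $\cF$ consist of all non-zero weights and use Lemma~\ref{lem:seed}.
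\end{proof}

\subsection{Construction of adapted and sufficient partitions}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $\bar x\in\cX$ satisfy {\rm(A4)}. Then every partition has a finite refinement $\cP$ such that, on each cell $P\in\cP$:
\begin{enumerate}
\item the conditional means $y^P$ and $\lambda^P$ are primal and dual optimal for $\cQ(\bar x,\xi^P)$;
\item the inequalities \eqref{sandwich} hold for all $x\in\cX$, with equality at $\bar x$.
\end{enumerate}
In particular, $\cP$ is adapted to $\bar x$.
\end{theorem}

\begin{proof}
Intersect the given partition with the partition in (A2) and with the events $\Omega_B$. Null sets can be attached to any cell and will be ignored. It suffices to treat one of the resulting cells, equipped with its conditional probability.

On this cell, let $U=(y_B,\lambda,r_N)$ and $Z=(W,T)$. For fixed $Z$, the equations \eqref{kkt} define an invertible affine map from $U$ to $(q,h)$. Hence (A1) gives (B1), while (A2) and (A4) give (B2) and (B3).

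Let $\cF$ be the family of balanced weights. It is open, because \eqref{bal} consists of strict inequalities on the mean of the integrable vector $(\theta,\mathbf 1_{A_+},\mathbf 1_{A_-})$. Let $S$ be the set of values of $(U,Z)$ for which $W_B$ is invertible, $y_B,r_N>0$, and $R(x,\theta)<\infty$ for all $x\in\cX$. For fixed $\theta$, the set of $x$ with $R(x,\theta)<\infty$ is a polyhedron, so the last condition need only be checked on a countable dense subset of $\cX$. Thus $S$ is Borel, and by (A3) it has probability one.

Given a non-zero weight $\psi$, take $\tau$ and $(\hat u,\hat z)$ from Lemma~\ref{lem:seed}. Since $(\hat u^\pm,\hat z)\in S$, the point $\theta_0=(\hat u_1,\hat u_3,\hat z)$ satisfies the hypotheses of Lemma~\ref{lem:mid}. Take $\delta$ from that lemma. Every member of the corresponding seed puts half of its mass on $A_+$ and half on $A_-$. Its mean of $\theta$ is therefore at distance less than $\delta$ from $(\theta_++\theta_-)/2=\theta_0$, so it is balanced.

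Proposition~\ref{prop:decor} now gives finitely many cells that are uncorrelated and balanced. Lemma~\ref{lem:kkt} and Proposition~\ref{prop:cell} complete the proof.
\end{proof}

\begin{corollary}\label{cor:suff}
Assume {\rm(A1)--(A3)}, let $\cX$ be convex, and let $x^*$ be an optimal solution of \eqref{TSSP} that satisfies {\rm(A4)}. Then the partition of Theorem~\ref{thm:main} at $\bar x=x^*$ is sufficient for every optimal solution of \eqref{TSSP}.
\end{corollary}

\begin{proof}
Let $\ell(x)=c^\top x+\E[\lambda^\top(h-Tx)]$. By \eqref{sandwich}, $\ell\le f_\cP\le f$ on $\cX$, with equality at $x^*$. So it is enough to show that $x^*$ minimizes $\ell$ on $\cX$.

Fix $x\in\cX$, and put $x_s=x^*+s(x-x^*)$ for $s\in(0,1]$. Since $y_B>0$, we have $R(x_s,\theta)=0$ for all small $s$. By convexity in the first argument, $0\le R(x_s,\theta)/s\le R(x,\theta)$, and the last term is integrable by \eqref{split}. Dominated convergence gives
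\[
0\le\lim_{s\downarrow0}\frac{f(x_s)-f(x^*)}{s}=\ell(x)-\ell(x^*).\qedhere
\]
\end{proof}

\subsection{Exactness without the lower bound}

A sufficient partition need not be exact on each cell, since the errors of different cells may cancel. This allows weaker assumptions on the distribution. Let $u$ be a random vector with values in an open set $D$, and let $F:D\to\R^k$. We call a partition \emph{exact for $F$} if $u^P\in D$ for all cells and
\[
\sum_{P}\PP(P)\,F(u^P)=\E[F(u)].
\]

\begin{lemma}\label{lem:cancel}
Suppose that $u$ has an atomless law, that $F$ is Borel and almost surely continuous at $u$, and that $u$ and $F(u)$ are integrable. Suppose that for every non-zero $a\in\R^k$ there are continuity points $u_0,u_0+w,u_0-w\in D$ of $F$, the last two in the support of $u$, with
\begin{equation}\label{second}
a^\top\big(F(u_0+w)+F(u_0-w)-2F(u_0)\big)<0 .
\end{equation}
Then some partition is exact for $F$.
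\end{lemma}

\begin{proof}
For a non-zero weight with $u^\phi\in D$, let $\err(\phi)=\E[\phi F(u)]-\E[\phi]F(u^\phi)$. This is positively homogeneous in $\phi$. A weight that puts equal masses on small balls around the points $u_0\pm w$ in \eqref{second} has $a^\top\err(\phi)<0$. By compactness of the unit sphere, and after rescaling, there are weights $\phi_1,\dots,\phi_J$ with sum at most $\frac12$ and a number $\kappa>0$ such that
\begin{equation}\label{span}
\min_i a^\top\err(\phi_i)\le-\kappa\qquad\text{for all unit vectors }a.
\end{equation}
Put $\phi_0=1-\sum_{i\ge1}\phi_i$.

We claim that every non-zero weight $\psi$ is a finite sum of weights with means in $D$ and arbitrarily small total error. Cover the continuity points of $F$ by countably many open balls in $D$ on which $F$ oscillates by at most $\epsilon$. Write $\psi=\sum_j\psi_j$, with each $\psi_j$ non-zero and supported where $u$ lies in one ball. Then $|\err(\psi_j)|\le\epsilon\,\E[\psi_j]$. If the sum is infinite, add a distant tail of it to $\psi_1$. By integrability, the mean of the enlarged weight stays in the same open ball, and its error is at most $\epsilon\,\E[\psi_1]+\epsilon$. This proves the claim.

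Split each of $\phi_0,\dots,\phi_J$ in this way, with total errors $d_i$ such that $\sum_i|d_i|<\kappa$. For $s\in[0,1]^J$, keep $s_i\phi_i$ as a single weight, and use the splittings for $(1-s_i)\phi_i$ and for $\phi_0$. The total error is
\[
d_0+\sum_{i=1}^J\big(s_i\err(\phi_i)+(1-s_i)d_i\big).
\]
These vectors form a compact convex set. By \eqref{span}, every non-zero linear functional is negative somewhere on it, so it contains the origin. Apply Lemma~\ref{lem:dww} with $G=u$ to the corresponding weights.
\end{proof}

\begin{theorem}\label{thm:char}
Let $F$ be a rational map without poles on an open set $D$. The following statements are equivalent.
\begin{enumerate}
\item For every $u$ with a density on $D$ such that $u$ and $F(u)$ are integrable, some partition is exact for $F$.
\item Every linear combination of the components of $F$ that is convex on some open ball in $D$ is affine.
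\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and let $g=a^\top F$ be convex on a ball. Let $u$ be uniform on a smaller concentric ball. An exact partition forces equality in Jensen's inequality on each cell. Hence $g$ agrees with one of its tangents on a set of positive volume. Being rational, $g$ is affine.

Assume (2). Affine functions are reproduced by every partition. After a linear change of coordinates in $\R^k$ we may discard them, and so assume that $g=a^\top F$ is not affine for any $a\neq0$. The set where the Hessian of $g$ is positive semidefinite is semialgebraic. By (2) it has no interior point in $D$, so it meets $D$ in a null set. Choose a density point $u_0\in D$ of the support of $u$ outside this set.

There are $\gamma>0$ and a non-empty open cone of vectors $w$ with $w^\top\nabla^2g(u_0)w<-\gamma|w|^2$. Since $u_0$ is a density point, this cone contains arbitrarily small $w$ with both $u_0\pm w$ in the support. Taylor's formula gives \eqref{second}, and Lemma~\ref{lem:cancel} applies.
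\end{proof}

Condition (2) can be checked for linear programs in several broad cases. In the next statement, a linear function has no constant term, but it may have entries that are identically zero.

\begin{corollary}\label{cor:block}
Let $\xi$ be an affine function of an integrable vector $u=(u_1,u_2)$ with a density, where $u_2$ may be absent. Suppose that $W$ has rank $m$ almost surely, that $\cX$ is a finite union of compact convex sets, and that $\cQ(x,\xi)$ is integrable for all $x$ in a neighborhood of $\cX$. Assume one of the following:
\begin{itemize}
\item[(a)] $q$ is a linear function of $u_1$, and $(W,T,h)$ depends only on $u_2$;
\item[(b)] $(T,h)$ is a linear function of $u_1$, and $(q,W)$ depends only on $u_2$;
\item[(c)] $W=u_1$ with $m\ge2$, and $(q,T,h)$ depends only on $u_2$;
\item[(d)] $W$ is deterministic, $q$ depends only on $u_1$, and $(T,h)$ depends only on $u_2$.
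\end{itemize}
Then every optimal solution $x^*$ of \eqref{TSSP} has a sufficient partition.
\end{corollary}

\begin{proof}
Let $x_1,\dots,x_K$ minimize $f$ on the convex pieces of $\cX$, with $x^*$ among them. The optimality of $x_j$ on its piece is certified by a subgradient of $f$, which is a convex combination of finitely many extreme points of $\partial f(x_j)$. It suffices to find $\cP$ such that $f_\cP(x_j)=f(x_j)$ and these extreme points are subgradients of $f_\cP$ at $x_j$.

We use two standard facts~\cite[Chapters 2 and 7]{SDR}. First, $\partial f(x_j)$ consists of $c$ plus the expectations of the measurable selections of $\partial_x\cQ(x_j,\xi)$. Second, $\partial_x\cQ(x_j,\xi)$ is the image under $-T^\top$ of the set of optimal dual solutions. Here this image is almost surely a polytope, and its elements are bounded by integrable difference quotients.

An extreme point of a compact convex set is its lexicographic maximum in suitable coordinates. Hence each of our extreme points equals $c$ plus the expectation of a lexicographic maximum of $\partial_x\cQ(x_j,\xi)$. That maximum is attained at an optimal dual vertex $W_B^{-\top}q_B$. We select the first such $B$ in a fixed order.

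We now have finitely many selection rules $u\mapsto B$, and each is semialgebraic. Up to a null set, $u$ therefore lies in finitely many disjoint open sets $D$ on which all the rules are defined and constant. On such a set, let $F$ list the coefficients of the selected cuts $x\mapsto q_B^\top W_B^{-1}(h-Tx)$. This map is rational and integrable. A linear combination of its components has the form
\[
g=\sum_Bq_B^\top W_B^{-1}(\alpha_Bh-T\beta_B),\qquad\alpha_B\in\R,\ \beta_B\in\R^n.
\]

Suppose that $g$ is convex on a ball. In cases (a) and (b), $g=u_1^\top v(u_2)$ for some map $v$. The Hessian has a zero diagonal block, so its off-diagonal block vanishes and $v$ is constant. In case (d) both diagonal blocks are zero, so the Hessian vanishes. In case (c), for an $m\times m$ matrix $J$, the second derivative of $g$ along the line $s\mapsto(I+sJ)W$ at $s=0$ is
\[
2\sum_Bq_B^\top W_B^{-1}J^2(\alpha_Bh-T\beta_B)\ \ge0 .
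\]
The choice $J=I$ gives $g\ge0$. The squares of the matrices $e_ie_l^\top-e_le_i^\top$, $i<l$, add up to $-(m-1)I$, which gives $g\le0$. So $g$ is affine in all four cases.

Apply Theorem~\ref{thm:char} conditionally on each event $\{u\in D\}$ of positive probability. Since $u^P\in D$, the selected bases give optimal dual solutions of the aggregated subproblems at the corresponding points $x_j$. By exactness, the averages of their cuts are the expected cuts of the original problem. This gives the required values and subgradients.
\end{proof}

\subsection{Multistage problems}

Let $\xi_t=(q_t,W_t,T_t,h_t)$, $t=2,\dots,H$, be independent, and let $\cY_1,\dots,\cY_H$ be non-empty polytopes. The problem is to minimize $c^\top x+V_2(x)$ over $\cY_1$, where $V_{H+1}=0$ and
\[
V_t(x)=\E\Big[\min\big\{q_t^\top y+V_{t+1}(y)\mid W_ty=h_t-T_tx,\ y\in\cY_t\big\}\Big].
\]
In a \emph{partition tree}, each node of stage $t-1$ carries its own partition of the values of $\xi_t$ and has one child per cell. The child receives the probability of the cell and the conditional mean of $\xi_t$ on it. Such a tree defines a finite linear program.

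\begin{theorem}\label{thm:multi}
Suppose that, for each $t$:
\begin{enumerate}
\item $\xi_t$ has compact support, and $h-Tx$ lies in the interior of $W\cY_t$ for all $(q,W,T,h)$ in this support and all $x\in\cY_{t-1}$;
\item $q_t$, $h_t$ and the entries of $T_t$ that are not identically zero have a joint density conditional on $W_t$.
\end{enumerate}
Then, for every optimal first-stage solution $x^*$, there is a partition tree whose linear program has the same optimal value and has $x^*$ as an optimal first-stage solution.
\end{theorem}

\begin{proof}
We prove two statements by backward induction on $t$. First, $V_t$ is convex and differentiable near $\cY_{t-1}$. Second, for each $x\in\cY_{t-1}$ there is a partition tree for stages $t,\dots,H$ whose cost-to-go function $\widehat V_t$ satisfies
\begin{equation}\label{tangent}
\widehat V_t(x')\ge V_t(x)+\nabla V_t(x)^\top(x'-x)\quad\text{on }\cY_{t-1},\qquad\widehat V_t(x)=V_t(x).
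\end{equation}
Both are trivial for $t=H+1$. The theorem follows from the case $t=2$, $x=x^*$ and the first-order optimality condition.

Let $\Phi(q,W,z)=\min\{q^\top y+V_{t+1}(y)\mid Wy=z,\ y\in\cY_t\}$. On the open set where $z$ is interior to $W\cY_t$, Lagrangian duality gives
\[
\Phi(q,W,z)=\max_\lambda\Big[\lambda^\top z+\min_{y\in\cY_t}\big((q-W^\top\lambda)^\top y+V_{t+1}(y)\big)\Big].
\]
The maximizers form $\partial_z\Phi$ and are locally uniformly bounded. Hence $\Phi$ is continuous, and the maximizer $\lambda$ of least norm is continuous at every point where the maximizer is unique. For fixed $(q,W)$, uniqueness holds for almost every $z$. By the two hypotheses and dominated convergence, $V_t$ is finite, convex and differentiable near $\cY_{t-1}$, with $\nabla V_t(x)=-\E[T_t^\top\lambda]$.

Fix $x$ and put $z=h-Tx$. We apply Lemma~\ref{lem:cancel} to $F=(\Phi,-T^\top\lambda)$, omitting the components that correspond to identically zero columns of $T_t$. A linear combination of the components is $g=a_0\Phi-\lambda^\top Ta$. By hypothesis (2), we can fix $W$ such that the corresponding section $C$ of the support has positive volume in the coordinates $(q,T,z)$. Observe that adding $W^\top d$ to $q$ adds $d^\top z$ to $\Phi$ and adds $d$ to every maximizer.

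Suppose first that $a_j\ne0$ for some $j$. Choose $i$ such that $T_{ij}$ is not identically zero, and let $w=s(W^\top e_i,\ a_je_ie_j^\top,\ 0)$. For small $s>0$, the set of $u_0$ with $u_0\pm w\in C$ has positive volume. At almost every such $u_0$ the maximizer is unique, and the second difference of $g$ in \eqref{second} equals $-2s^2a_j^2<0$.

Suppose now that $a=0$ and $a_0=\pm1$. Fix a small $d\neq0$, and let $w_s=(W^\top d,\ 0,\ -a_0sd)$. The set of $u_0$ with $u_0\pm w_0\in C$ has positive volume. Translation is continuous in $L^1$, so there is a sequence $s_l\downarrow0$ such that almost every such $u_0$ has $u_0\pm w_{s_l}\in C$ for all large $l$. We may also require that the maximizer be unique at $u_0$ and at all these points. Then $\Phi$ is differentiable in $z$ at $u_0$, and the second difference of $g$ equals $-2s_l|d|^2+o(s_l)$. This is negative for large $l$.

In both cases $u_0$ lies in the domain of $F$, because the interior of $W\cY_t$ is convex. Lemma~\ref{lem:cancel} therefore gives a partition that is exact for $F$.

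At each conditional mean $\xi_t^P$, let $y$ be an optimal solution and let $\lambda$ be the selected maximizer. Attach to this child the tree given by the induction hypothesis at $y$. With the data $\xi_t^P$, the point $y$ minimizes $(q-W^\top\lambda)^\top y'+V_{t+1}(y')$ over $y'\in\cY_t$. By differentiability, it remains a minimizer when $V_{t+1}$ is replaced by its tangent at $y$. By \eqref{tangent}, the same is true when $V_{t+1}$ is replaced by $\widehat V_{t+1}$. Weak duality shows that the cost of this child at $x'$ is at least $\Phi-\lambda^\top T(x'-x)$, with equality at $x'=x$. Averaging over the cells gives \eqref{tangent} for stage $t$.
\end{proof}

\section{Algorithmic consequences}\label{sec:alg}

Theorem~\ref{thm:main} supplies the two things the GAPM needs: a valid lower bound and exactness at the current point. One property of fixed recourse is lost. A refinement need not improve the bound, so it need not stay exact at earlier points. Algorithm~\ref{alg} therefore keeps the earlier aggregated objectives. It is a conceptual algorithm, in which the construction of a partition counts as one step.

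\begin{algorithm}[tbhp]
\begin{algorithmic}[1]
\REQUIRE A tolerance $\epsilon>0$ and a point $x_1\in\cX$
\ENSURE An $\epsilon$-optimal solution of \eqref{TSSP}
\FOR{$k=1,2,\dots$}
\STATE Take a partition $\cP_k$ given by Theorem~\ref{thm:main} at $x_k$
\STATE Set $z_U:=\min_{j\le k}f_{\cP_j}(x_j)$
\STATE Set $z_L:=\min_{x\in\cX}\max_{j\le k}f_{\cP_j}(x)$, with minimizer $x_{k+1}$
\IF{$z_U-z_L\le\epsilon$}
\RETURN a point $x_j$ attaining $z_U$
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{A partition-based method for random recourse}\label{alg}
\end{algorithm}

Convergence follows from the usual cutting-plane argument, which was applied to fixed recourse in~\cite{FL}.

\begin{proposition}
Assume {\rm(A1)--(A3)}. Suppose that {\rm(A4)} and the bound $|c-\E[T^\top\lambda]|\le L$ hold at every point of $\cX$, for some $L>0$. Then Algorithm~\ref{alg} returns an $\epsilon$-optimal solution within $(1+2L\operatorname{diam}(\cX)/\epsilon)^n$ iterations.
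\end{proposition}

\begin{proof}
Each $\cP_j$ is adapted to $x_j$, so $z_L\le\min_\cX f\le z_U=\min_{j\le k}f(x_j)$. If iteration $k$ does not stop, the first inequality in \eqref{sandwich} gives, for every $j\le k$,
\[
f(x_j)-\epsilon>z_L\ge f_{\cP_j}(x_{k+1})\ge f(x_j)-L|x_{k+1}-x_j|.
\]
So the iterates are more than $\epsilon/L$ apart, and comparing volumes bounds their number.
\end{proof}

When $W$ is fixed and the costs are correlated with the constraints, nested partitions can be used as in~\cite{RM}, with one extra refinement per iteration.

\begin{proposition}
Let $W$ be deterministic of rank $m$. Let $q$ be an affine function of $u_1$ and $(T,h)$ an affine function of $u_2$, where $(u_1,u_2)$ has a density and finite second moments. Suppose that $\cQ(x,\xi)$ is almost surely finite for each $x\in\cX$. Call a partition \emph{regular} if, on each cell, $u_1$ and $u_2$ are uncorrelated and all reduced costs of all bases have constant sign. Then:
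\begin{enumerate}
\item every partition has a regular refinement;
\item if $\cP'$ refines $\cP$ and both are regular, then $f_\cP\le f_{\cP'}\le f$ on $\cX$;
\item a regular partition is adapted to every $x\in\cX$ for which each cell has a basis that is optimal throughout the cell.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), split by the signs of the reduced costs, and apply Proposition~\ref{prop:decor} on each cell with $U=(u_1,u_2)$ and constant $Z$. On a cell $P$ of a regular partition, the set $\mathcal B_P$ of dual feasible bases is constant, and it is also the set of dual feasible bases for $q^P$. For $x\in\cX$ the aggregated subproblem is feasible, because $W$ is fixed. Hence
\[
\cQ(x,\xi^P)=\max_{B\in\mathcal B_P}(q_B^P)^\top W_B^{-1}(h^P-T^Px)=\max_{B\in\mathcal B_P}\E\big[q_B^\top W_B^{-1}(h-Tx)\mid P\big].
\]
A maximum of averages is at most the average of the maxima, with equality when there is a common maximizer. This gives (2) and (3).
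\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A random yield}

Let $\cX=[0,\frac12]$ and
\[
\cQ(x,\xi)=\min\{qy\mid wy=1-x,\ y\ge0\}=(1-x)\,q/w,
\]
where $w$ is uniform on $[1,2]$. If $q=\frac12$, strict convexity gives $f_\cP<f$ for every partition. So the condition $m\ge2$ in Corollary~\ref{cor:block}(c) cannot be dropped.

Now let $q$ be uniform on $[0,1]$ and independent of $w$. The objective $f$ is unchanged, with $\E[q/w]=\frac12\ln2\approx0.3466$. Cut the square along the line $q-\frac12=s(w-\frac32)$, where $s\in[0,1]$. The two cells have probability $\frac12$ and means
\[
(q^P,w^P)=\Big(\frac12\pm\frac{3-s^2}{12},\ \frac32\mp\frac s6\Big),
\qquad\text{so}\qquad
\sum_P\PP(P)\frac{q^P}{w^P}=\frac{54+3s-s^3}{162-2s^2}.
\]
This equals $\frac13$ at $s=0$ and $\frac7{20}$ at $s=1$, so it equals $\frac12\ln2$ at an intermediate slope, $s\approx0.72$. A single cut then gives $f_\cP=f$.

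\subsection{Limits of the results}

\subsubsection*{Number of cells} Let $W=I$ and $T=0$. Let $h$ be uniform on $[1,2]^m$ and $q=h+\sigma\nu$, where $\sigma>0$ and $\nu$ is independent of $h$ and uniform on $[-1,1]^m$. Then $\cQ=q^\top h$. Suppose that $\cP$ reproduces $\E[\cQ]$, and let $\bar h$ equal $h^P$ on each cell $P$. We have
\[
0=\E[q^\top(h-\bar h)]=\E|h-\bar h|^2+\sigma\,\E[\nu^\top(h-\bar h)],
\]
so $\E|h-\bar h|^2\le m\sigma^2$ by the Cauchy--Schwarz inequality. By Markov's inequality, half of the cube is covered by $|\cP|$ balls of radius $\sigma\sqrt{2m}$. Each of them has volume at most $(6\sigma)^m$. Thus $|\cP|\ge\frac12(6\sigma)^{-m}$, which is unbounded as $\sigma\to0$.

\subsubsection*{Shape of the cells} Convex cells do not suffice in Theorem~\ref{thm:main}. Let $W=1$, $T=0$ and $(q,h)=(1+s+d,\ 1+s-d)$, where $(s,d)$ is uniform on the triangle $10|d|\le s\le1$. Exactness on a cell means that $s$ and $d$ have equal conditional variances. In a partition into convex cells, some cell has the origin in its closure. Let $l$ be the supremum of $s$ on that cell. The conditional density of $s$ is concave on $(0,l)$, hence at most $2/l$, so the conditional variance of $s$ is at least $l^2/48$. That of $d$ is at most $l^2/100$.

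\subsubsection*{The law of the matrices} Assumption (A2) cannot simply be omitted. Let $m=p=1$ and $T=0$, and let $W$ take each value $1+1/j$, $j\ge1$, with positive probability. Given $W=1+1/j$, let $y$ be uniform on $(1+1/(j+1),\,1+1/j)$, and put $h=Wy$. Let $q$ be independent and uniform on $[1,2]$. Every partition has a cell on which $W$ is not almost surely constant. There $W$ and $y$ are positively correlated, so $y^P$ is infeasible for the aggregated subproblem.

\section{Conclusions}\label{sec:con}

Fixed recourse is not necessary for exact aggregation by conditional means. For two-stage problems under (A1)--(A4), a finite partition gives a global lower bound, is exact at a prescribed point, and turns the true primal and dual solutions into aggregated ones by averaging. Exactness alone holds under the other distributional assumptions of Corollary~\ref{cor:block}, and for the multistage problems of Theorem~\ref{thm:multi}.

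Two questions remain open. The first is quantitative. Section~\ref{sec:ex} shows that noise of size $\sigma$ can require at least a constant times $\sigma^{-m}$ cells, and we have no corresponding upper bound. The second is to find classes of distributions for which the partitions can be computed efficiently. Some restriction should be expected, since evaluating the expected recourse is \#P-hard even with fixed recourse and one uniform random variable~\cite{Bu}.

\end{document}
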